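# A one-bit threshold for the super-additivity of the channel tumula information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tumula information $T(\mathcal N)$ of a finite-dimensional quantum channel is known to be super-additive. We determine how strong this effect can be. For every $\varepsilon>0$, we construct channels with a qubit input for which $T(\mathcal N)\le\log2+\varepsilon$ while the regularization $T^\infty(\mathcal N)$ is arbitrarily large. The same happens for measurements on two qubits. The constant $\log 2$ is optimal: if $T(\mathcal N)<\log2$, then $T^\infty(\mathcal N)\le C\,T(\mathcal N)/(\log2-T(\mathcal N))^3$ with a universal constant $C$. We also show that the largest possible ratio $T(\mathcal N^{\otimes n})/T(\mathcal N)$ lies between $n^2$ and $Cn^2$. In contrast, the tumula information of a tensor product of two channels is additive whenever one of them is classical-quantum.

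## I. Introduction

### A. Motivation and background

The tumula information of a bipartite state was introduced by Schmitt, Girardi and Burri [1] as

$$T(A:B)_\rho:=\min_{\sigma_A,\tau_B}D(\sigma_A\otimes\tau_B\|\rho_{AB}).$$

They showed that it is the Sanov exponent for testing $\rho_{AB}$ against i.i.d. product states. For a channel $\mathcal N$ from $A$ to $B$, they defined

$$T(\mathcal N):=\sup_{\Psi_{A'A}}T(A':B)_{(\mathrm{Id}\otimes\mathcal N)(\Psi)},\qquad T^\infty(\mathcal N):=\lim_{n\to\infty}\frac1nT(\mathcal N^{\otimes n}),$$

and proved the super-additivity [1, Propositions 11 and 16]

$$T(\mathcal N_1\otimes\mathcal N_2)\ge T(\mathcal N_1)+T(\mathcal N_2).\tag{1}$$

For classical channels with input alphabet $\mathcal X$, they also obtained $T\le T^\infty\le\log|\mathcal X|$ [1, Corollary 20]. Their results leave open whether (1) is ever strict, and what the value of $T(\mathcal N)$ implies about $T^\infty(\mathcal N)$.

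Strict super-additivity is known for several related quantities. The channel umlaut information, in which $\sigma_A$ is fixed to be the marginal, is additive for classical-quantum (CQ) channels but not in general [2]. The channel relative entropy is non-additive [3], and generically so [4]. The Petz Rényi channel information is non-additive already for measurements [5]. None of these results covers the minimization over $\sigma_A$. That minimization is responsible for the bound $\log|\mathcal X|$, and we will see that it also singles out the value $\log2$ for quantum channels.

### B. Overview of results

Consider the worst-case effect of regularization,

$$\Gamma(t):=\sup\{T^\infty(\mathcal N):T(\mathcal N)\le t\},$$

where $\mathcal N$ ranges over channels of all finite dimensions. Our main result is that **$\Gamma(t)$ is finite for $t<\log2$ and infinite for $t>\log2$**. We do not determine $\Gamma(\log2)$. Table I lists the individual statements. To our knowledge, neither a strict instance of (1) nor an upper bound on $T^\infty$ in terms of $T$ was known before.

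| Reference | Channels | Result |
|---|---|---|
| [1] | all | $T(\mathcal N^{\otimes n})\ge nT(\mathcal N)$ |
| Theorem 1 | CQ | $T(\mathcal N^{\otimes n})=nT(\mathcal N)$ |
| Theorem 3 (a), (b) | explicit examples | $T(\mathcal N)\le\log2+\varepsilon$ and $T^\infty(\mathcal N)\ge1/\varepsilon$ |
| Theorem 3 (c) | explicit examples | $T(\mathcal N^{\otimes n})\ge(n^2-\varepsilon)T(\mathcal N)$ |
| Theorem 4 | $T(\mathcal N)\le t<\log2$ | $T^\infty(\mathcal N)\le Ct/(\log2-t)^3$ |
| Theorem 5 | all | $T(\mathcal N^{\otimes n})\le Cn^2T(\mathcal N)$ |

*Table I. Overview of bounds on the tumula information of tensor powers. The constant $C$ is universal.*

The proofs draw on several earlier ideas. The examples use the fact that two projective measurements at a small angle $\theta$ can be distinguished perfectly with about $1/\theta$ uses [6, 7]. The bound below the threshold is modelled on the Kraus-span condition, which rules out Heisenberg scaling in metrology by cancelling a first-order term [8, 9]. Approximate dilations were used to control regularized channel divergences in [10], and complex interpolation is an established route to entropy inequalities [11]. Lemma 9 uses the resolvent behind Kosaki's formula [12] and the Nussbaum–Szkoła distributions [13].

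Two steps are specific to the tumula information. In the examples, we force the minimizing product state into a finite set. In the upper bound, we show that $T(\mathcal N)<\log2$ by itself implies a dimension-independent span condition.

*Outline.* Section II fixes notation. Section III treats CQ channels, Section IV presents the examples, and Section V states the upper bounds. The longer proofs are in the appendices.

## II. Preliminaries

All Hilbert spaces are finite-dimensional, logarithms are natural, and powers of positive operators are taken on the support. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $X\ll Y$ for inclusion of supports. Identity factors are omitted. The letter $C$ denotes a universal constant that may change from line to line.

Let $J$ be the unnormalized Choi matrix of $\mathcal N$, so that $\operatorname{Tr}_BJ=1$. The outputs of pure inputs are the states $KJK^\dagger$, where $K$ acts on $A'$ and $\|K\|_2=1$. Mixed inputs and larger reference systems do not increase $T(\mathcal N)$, because $T(A:B)$ is monotone under local channels. By (1), $T^\infty(\mathcal N)=\sup_n\frac1nT(\mathcal N^{\otimes n})$.

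If a test accepts a state $\alpha$ with probability at least $p$ and a state $\beta$ with probability at most $q\le 1$, then data processing gives

$$D(\alpha\|\beta)\ge p\log(1/q)-\log2.\tag{2}$$

## III. The case of classical-quantum channels

The following theorem shows that (1) cannot be improved when one of the inputs is classical.

**Theorem 1 (Additivity for CQ channels).** *Let $\mathcal W$ be a CQ channel and let $\mathcal N$ be any quantum channel. Then $T(\mathcal W\otimes\mathcal N)=T(\mathcal W)+T(\mathcal N)$. In particular, $T^\infty(\mathcal W)=T(\mathcal W)$.*

*Proof.* See Appendix A.1. ∎

## IV. Examples of super-additivity

Let $A=\mathbb C^2$ and $B=\mathbb C^2\otimes\mathbb C^2$. Let $R_\theta$ be the real rotation of $\mathbb C^2$ by $\theta\in(0,\pi/2)$. For $\eta,\kappa\in(0,1)$ and $x\in\{0,1\}$, put

$$|v_x\rangle:=|x\rangle|x,0\rangle,\qquad |u_x\rangle:=\sqrt{1-\eta}\,(R_\theta|x\rangle)|x,0\rangle+\sqrt\eta\,|x\rangle|x,1\rangle.$$

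We define $\mathcal N_{\theta,\eta,\kappa}$ as the channel with Choi matrix

$$J:=\sum_{x}\big(\kappa|v_x\rangle\langle v_x|+(1-\kappa)|u_x\rangle\langle u_x|\big).$$

This channel usually measures in the rotated basis, and with probability $\kappa$ it measures in the standard basis. The perturbation $\eta$ makes the vectors $u_x$ entangled. As a result, a product state at finite relative entropy from $J$ must use the standard basis.

**Proposition 2 (One use and $n$ uses).** *Suppose that $s:=1-(1-\eta)\cos^2\theta\le1/e$. Then $\mathcal N=\mathcal N_{\theta,\eta,\kappa}$ satisfies, for all $n\ge1$,*

$$T(\mathcal N)\le\log2-\log(1-\kappa)+s\log\frac1{\kappa s},\tag{3}$$

$$T(\mathcal N^{\otimes n})\ge\sin^2(n\theta)\log\frac1\kappa-\log2.\tag{4}$$

*Proof.* See Appendix A.2. ∎

**Theorem 3 (Unbounded super-additivity).** *Let $\varepsilon>0$.*

*(a) There is a channel with input dimension 2 and output dimension 4 such that $T(\mathcal N)\le\log2+\varepsilon$ and $T^\infty(\mathcal N)\ge1/\varepsilon$.*

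*(b) There is a measurement channel with input dimension 4 that satisfies the same two inequalities. Its number of outcomes depends on $\varepsilon$.*

*(c) For every $n$, there is a channel with the dimensions in (a) such that $0<T(\mathcal N)<\infty$ and $T(\mathcal N^{\otimes n})\ge(n^2-\varepsilon)T(\mathcal N)$.*

*Proof.* Take $\eta=\theta^3$, so that $s=(1+o(1))\theta^2$ as $\theta\to0$.

For (a), let $\theta=\pi/(2n)$ and $\kappa=\exp(-n^{3/2})$ with $n$ large. Proposition 2 gives $T(\mathcal N)\le\log2+O(n^{-1/2})$ and $T^\infty(\mathcal N)\ge\sqrt n-1$.

For (c), fix $n$, put $\kappa=\exp(-\theta^{-3})$ and let $\theta\to0$. Then $T(\mathcal N)=(1+o(1))/\theta$ and $T(\mathcal N^{\otimes n})\ge(n^2-o(1))/\theta$.

For (b), see Appendix A.3. ∎

## V. Upper bounds

The next two theorems show that the constant $\log2$ and the order $n^2$ in Theorem 3 are optimal.

**Theorem 4 (Linear growth below one bit).** *There is a universal constant $C$ such that every channel with $T(\mathcal N)\le t<\log2$ satisfies*

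$$T^\infty(\mathcal N)\le\frac{Ct}{(\log2-t)^3}.$$

*Proof.* See Appendix B.5. ∎

**Theorem 5 (At most quadratic growth).** *There is a universal constant $C$ such that $T(\mathcal N^{\otimes n})\le Cn^2T(\mathcal N)$ for every channel and every $n$. Moreover, $T^\infty(\mathcal N)$ is finite whenever $T(\mathcal N)$ is finite.*

*Proof.* See Appendix B.6. ∎

Combining Theorems 3–5 gives the following.

**Corollary 6 (Threshold and worst-case ratio).** *We have $\Gamma(t)<\infty$ for $t<\log2$ and $\Gamma(t)=\infty$ for $t>\log2$. Furthermore,*

$$n^2\le\sup_{\mathcal N:\,0<T(\mathcal N)<\infty}\frac{T(\mathcal N^{\otimes n})}{T(\mathcal N)}\le Cn^2.$$

**Remark 7 (Origin of the threshold).** The proof of Theorem 4 represents the optimal product states by a random operator $Z$ on $A'$. After normalizing its mean to the identity, its variance can be made arbitrarily close to $e^t-1$ or smaller. A variance below one makes the map $g\mapsto\mathbb E[ZgZ^\dagger]$ invertible, which allows us to cancel errors that would otherwise add coherently over the channel uses. For the examples, the corresponding map is complete dephasing. We do not claim that the exponent 3 is optimal, and we do not know whether $\Gamma(t)$ diverges as $t\uparrow\log2$.

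## Appendix A: Proofs for CQ channels and for the examples

### 1. Proof of Theorem 1

By (1), it suffices to prove "$\le$", and we may assume $T(\mathcal N)<\infty$. Let $\rho_x$ be the output states of $\mathcal W$. Every output of $\mathcal W\otimes\mathcal N$ with reference $R$ arises by discarding $X$ from a state

$$\Omega=\sum_xP(x)|x\rangle\langle x|_X\otimes(\rho_x)_{B_1}\otimes(\beta_x)_{RB_2},$$

where each $\beta_x$ is an output of $\mathcal N$. It is therefore enough to bound $T(XR:B_1B_2)_\Omega$.

By [1, Proposition 14], $T(\mathcal W)=\sup_P\min_\tau\big(-\log\sum_xP(x)e^{-D(\tau\|\rho_x)}\big)$. Hence there is a state $\tau_1$ with

$$z:=\sum_xP(x)e^{-D(\tau_1\|\rho_x)}\ge e^{-T(\mathcal W)},\qquad z>0.$$

Put $P'(x):=P(x)e^{-D(\tau_1\|\rho_x)}/z$ and $\Omega':=\sum_xP'(x)|x\rangle\langle x|\otimes\beta_x$. This is an output of $\mathcal N$ with reference $XR$, so $D(\sigma_{XR}\otimes\tau_2\|\Omega')\le T(\mathcal N)$ for some $\sigma,\tau_2$. After dephasing $X$, we may assume $\sigma=\sum_xQ(x)|x\rangle\langle x|\otimes\sigma_x$. Then

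$$\begin{aligned}D(\sigma\otimes\tau_1\otimes\tau_2\|\Omega)&=\sum_xQ(x)\Big(\log\frac{Q(x)}{P(x)}+D(\tau_1\|\rho_x)+D(\sigma_x\otimes\tau_2\|\beta_x)\Big)\\&=D(\sigma\otimes\tau_2\|\Omega')-\log z\le T(\mathcal N)+T(\mathcal W).\qquad∎\end{aligned}$$

### 2. Proof of Proposition 2

**Proof of (3).** Let $u,v$ be unit vectors with $s':=1-|\langle u|v\rangle|^2\le s$. We first show that

$$D\big(|v\rangle\langle v|\,\big\|\,\kappa|v\rangle\langle v|+(1-\kappa)|u\rangle\langle u|\big)\le-\log(1-\kappa)+s\log\frac1{\kappa s}.\tag{5}$$

We may assume $s'>0$. Let $\mu\le1-\mu$ be the nonzero eigenvalues of the second argument. Then $1-\mu\ge1-\kappa$ and $\mu\ge\mu(1-\mu)=\kappa(1-\kappa)s'$. Let $w$ be the weight of $v$ on the eigenvector belonging to $\mu$. Taking the expectation of the second argument in $v$ gives

$$(1-2\mu)w+2\mu\cdot\tfrac12=(1-\kappa)s'.$$

Since $s'<1/2$, this implies $w\le s'$. The left-hand side of (5) equals $-(1-w)\log(1-\mu)-w\log\mu$, which is at most $-\log(1-\kappa)+s'\log\frac1{\kappa s'}$. This expression increases with $s'$ on $(0,1/e]$, so (5) follows.

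Now fix $K$, and put $\beta:=KJK^\dagger$ and $\alpha:=\sum_xK|v_x\rangle\langle v_x|K^\dagger$. We can write $\alpha=p_0\alpha_0+p_1\alpha_1$ with product states $\alpha_x$. Therefore

$$T(A':B)_\beta\le\sum_xp_xD(\alpha_x\|\beta)=D(\alpha\|\beta)+\sum_xp_xD(\alpha_x\|\alpha)\le D(\alpha\|\beta)+\log2.\tag{6}$$

The unit vectors $v=\sum_xK|v_x\rangle|x\rangle$ and $u=\sum_xK|u_x\rangle|x\rangle$ satisfy

$$\operatorname{Re}\langle v|u\rangle=\sqrt{1-\eta}\,\operatorname{Re}\operatorname{Tr}[K^\dagger KR_\theta]=\sqrt{1-\eta}\cos\theta.$$

Tracing out the last register in (5) bounds $D(\alpha\|\beta)$, and (3) follows.

**Proof of (4).** Consider a vector $\sum_x(a_xv_x+b_xu_x)$ in the support of $J$. If $b_x\ne0$, its components along $|x,0\rangle$ and $|x,1\rangle$ are linearly independent vectors of $A'$. It follows that the only product vectors in the support are multiples of $v_0$ or $v_1$.

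Let $K$ be invertible on $A'^n$, and suppose that $\sigma\otimes\tau\ll KJ^{\otimes n}K^\dagger$. Each single-site marginal of $K^{-1}\sigma (K^\dagger)^{-1}\otimes\tau$ is a product operator supported in the support of $J$. Each is thus proportional to some $|v_x\rangle\langle v_x|$. Consequently, for some string $x^n$,

$$\sigma\propto K|x^n\rangle\langle x^n|K^\dagger,\qquad\tau=|x^n,0^n\rangle\langle x^n,0^n|.\tag{7}$$

Let $|\pm\rangle:=2^{-n/2}(|0\rangle\pm i|1\rangle)^{\otimes n}$, and define

$$K_0:=\frac{|+\rangle\langle+|\;+\;|-\rangle\langle-|}{\sqrt2},\qquad|\gamma(\vartheta)\rangle:=\frac{e^{-i\vartheta}|+\rangle+e^{i\vartheta}|-\rangle}{\sqrt2}.$$

Then

$$K_0\bigotimes_iR_{\vartheta_i}|0\rangle=2^{-n/2}\big|\gamma\big(\textstyle\sum_i\vartheta_i\big)\big\rangle,\qquad\langle\gamma(\vartheta)|\gamma(\vartheta')\rangle=\cos(\vartheta-\vartheta').\tag{8}$$

Given $x^n$, put $\vartheta:=\frac\pi2\sum_ix_i$ and consider the projection onto $|\gamma(\vartheta+n\theta+\pi/2)\rangle|x^n,0^n\rangle$. For $K=K_0$, this test accepts the state (7) with probability $\sin^2(n\theta)$.

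In the expansion of $K_0J^{\otimes n}K_0^\dagger$, only terms with the string $x^n$ can pass the test. By (8), the term containing only vectors $u_{x_i}$ never passes. The remaining terms have total weight at most $n\kappa$, and each contributes at most $2^{-n}$ times its weight. The output is thus accepted with probability at most $n2^{-n}\kappa\le\kappa/2$.

Finally, take the invertible inputs $K_\epsilon\propto K_0+\epsilon1$, apply (2) to each of the finitely many states (7), and let $\epsilon\downarrow0$. ∎

### 3. Proof of Theorem 3 (b)

Let $\theta=\pi/(2n)$ and $\kappa=\exp(-n^{3/2})$ with $n$ large, and fix an integer $k\ge2n/\kappa$. Choose pairwise non-parallel real unit vectors $e_1,\dots,e_k\in\mathbb C^2$. On $\mathbb C^2\otimes\mathbb C^2$, define

$$P_x:=|x\rangle\langle x|\otimes1,\qquad O_y:=R_\theta\otimes|e_y\rangle\langle e_y|+1\otimes(1-|e_y\rangle\langle e_y|).$$

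Let $\mathcal N$ be the measurement with effects $M_{xy}:=\frac1k\big(\kappa P_x+(1-\kappa)O_yP_xO_y^\dagger\big)$. Its Choi matrix is $J=\sum_{x,y}M_{xy}\otimes|xy\rangle\langle xy|$.

**One use.** The state $\alpha:=\frac1k\sum_{x,y}KP_xK^\dagger\otimes|xy\rangle\langle xy|$ is a mixture of two product states, so (6) applies. Regarding matrices as vectors, use (5) with

$$v=k^{-1/2}\sum_{x,y}KP_x\otimes|xy\rangle|xy\rangle,\qquad u=k^{-1/2}\sum_{x,y}KO_yP_x\otimes|xy\rangle|xy\rangle.$$

Here $\operatorname{Re}\langle v|u\rangle=\frac1k\sum_y\operatorname{Re}\operatorname{Tr}[K^\dagger KO_y]\ge\cos\theta$. Thus (3) holds with $s=\sin^2\theta$, and $T(\mathcal N)\le\log2+O(n^{-1/2})$ for every choice of the $e_y$.

**$n$ uses.** Take $K=K_\epsilon\otimes K'$, where $K_\epsilon$ acts on the first qubits and $K'$ is invertible. Let $\Pi_{x^n}$ test that the first qubits are in the pure state proportional to $K_\epsilon|x^n\rangle$ and that the $x$-outcomes equal $x^n$.

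In the limit $\epsilon\to0$, $K'\to|0^n\rangle\langle0^n|$, $e_y\to|0\rangle$, this test accepts the output with probability at most $\kappa/2$. This follows from (8) as before, because $n\theta=\pi/2$. Fix the parameters so that the probability is at most $\kappa$ for all $x^n$.

Let $\sigma\otimes\tau\ll KJ^{\otimes n}K^\dagger$. By dephasing, we may assume that $\tau$ is classical. Let $S_i$ and $\tau_i$ be the single-site marginals of $K^{-1}\sigma(K^\dagger)^{-1}$ and $\tau$, so that $S_i\otimes\tau_i\ll J$.

The support of $M_{xy}$ is spanned by the range of $P_x$ and the vector $|1-x\rangle|e_y\rangle$. Hence, if the support of $\tau_i$ contains at least two outcomes with the same $x$, then $S_i\ll P_x$. This can happen for at most one value $x=x_i$. Call all other outcomes in the support of $\tau_i$ *exceptional*. Each site has at most two of them.

**Case 1:** With $\tau$-probability at least $1/2$, some outcome is exceptional. Under the output state each $y_i$ is uniform, so the same event has probability at most $2n/k\le\kappa$.

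**Case 2:** Otherwise, all $x_i$ are defined, and $\Pi_{x^n}$ accepts $\sigma\otimes\tau$ with probability at least $1/2$.

In both cases (2) applies. Thus $T(\mathcal N^{\otimes n})\ge\frac12n^{3/2}-\log2$, and $T^\infty(\mathcal N)\ge\frac12\sqrt n-1$. ∎

## Appendix B: Proofs of the upper bounds

### 1. Two interpolation bounds

We call a matrix-valued function on a strip $0\le\operatorname{Re}z\le a$ *admissible* if it is bounded, continuous, analytic in the interior, and differentiable at $0$ along the positive real axis.

**Lemma 8 (Interpolation bounds).** *Let $\phi$ be a square matrix and let $W$ be admissible on $0\le\operatorname{Re}z\le\frac12$. Put $\xi(z):=\phi W(z)$ and $\psi:=\xi(0)$. Suppose that $\alpha:=\psi\psi^\dagger$ and $\beta:=\phi\phi^\dagger$ are states.*

*(a) If $\|\xi(iy)\|_2\le1$ and $\|\psi W(\frac12+iy)^\dagger\|_2\le b$ for all real $y$, then*
$$D(\alpha\|\beta)\le2\log b-\operatorname{Re}\operatorname{Tr}[\psi^\dagger\xi'(0)].$$

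*(b) If $\|W(\frac12+iy)\|\le b$ for all real $y$, then*
$$D(\alpha\|\beta)\le4b+\frac1{2\pi}\int_{\mathbb R}\|\xi(iy)-\psi\|_2^2\,\frac{dy}{y^2}.$$

*Proof.* Let $f(z):=\operatorname{Tr}[\psi^\dagger\alpha^z\beta^{-z}\xi(z)]$. Since $\alpha\ll\beta$, we have $f(0)=1$ and $f'(0)=D(\alpha\|\beta)+\operatorname{Tr}[\psi^\dagger\xi'(0)]$.

On the left boundary, $f(iy)=\operatorname{Tr}[\psi_y^\dagger\xi(iy)]$, where $\psi_y:=\beta^{iy}\alpha^{-iy}\psi$ has $\|\psi_y\|_2=1$. On the right boundary, $\|\alpha^z\|_2=1$ and $\|\beta^{-z}\phi\|\le1$, so $|f(z)|\le\|\psi W(z)^\dagger\|_2$.

In (a), the three-lines theorem gives $|f(x)|\le b^{2x}$ for $x\in[0,\frac12]$. Differentiating at $0$ proves the claim.

In (b), consider the bounded harmonic function $u(z):=\operatorname{Re}(f(z)-\operatorname{Tr}[\psi^\dagger\xi(z)])$. It is at most $2b$ on the right boundary, and

$$u(iy)=\tfrac12\|\xi(iy)-\psi\|_2^2-\tfrac12\|\xi(iy)-\psi_y\|_2^2\le\tfrac12\|\xi(iy)-\psi\|_2^2.$$

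By the maximum principle, $u$ is at most $4b\operatorname{Re}z$ plus the half-plane Poisson integral of the last expression. In particular,

$$u(x)\le4bx+\frac x{2\pi}\int\frac{\|\xi(iy)-\psi\|_2^2}{x^2+y^2}\,dy.$$

Dividing by $x$ and letting $x\downarrow0$ proves (b). ∎

### 2. Approximation at dyadic scales

Fix $\ell\ge4$ and put $\lambda_k:=\exp(2^k\ell)$ for $k\ge0$.

**Lemma 9 (Approximation for states).** *Let $\alpha$ and $\beta=\phi\phi^\dagger$ be states, with $\phi$ square and $D(\alpha\|\beta)\le t$ for some $t\in(0,\infty)$. There is an eventually constant sequence $(W_k)_{k\ge0}$, with $\phi W_k=\alpha^{1/2}$ for large $k$, such that*

$$\|W_k\|\le\lambda_k^{1/2},\qquad\sum_k2^k\|\alpha^{1/2}-\phi W_k\|_2^2\le\frac{12t}\ell,\qquad\|\phi-\alpha^{1/2}W_k^\dagger\|_2^2\le2\lambda_kt.$$

*Proof.* By polar decomposition, we may assume $\phi=\beta^{1/2}$. Put

$$W_k:=(1+\lambda_k)\int_0^\infty\beta^{1/2}e^{-u\lambda_k\beta}e^{-u\alpha}\alpha^{1/2}\,du.$$

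The Cauchy–Schwarz inequality gives $\|W_k\|\le(1+\lambda_k)/(2\lambda_k^{1/2})\le\lambda_k^{1/2}$.

Let $a_i,|a_i\rangle$ and $b_j,|b_j\rangle$ be the eigenvalues and eigenvectors of $\alpha$ and $\beta$. Let $r$ take the value $a_i/b_j$ with probability $b_j|\langle a_i|b_j\rangle|^2$. With $h(r):=r\log r-r+1$, computation in these bases gives $\mathbb Eh(r)=D(\alpha\|\beta)$ and

$$\|\alpha^{1/2}-\phi W_k\|_2^2=\mathbb E\frac{r(r-1)^2}{(r+\lambda_k)^2},\qquad\|\phi-\alpha^{1/2}W_k^\dagger\|_2^2=\mathbb E\frac{\lambda_k^2(r-1)^2}{(r+\lambda_k)^2}.$$

Taylor's theorem yields $(r-1)^2\le2\max\{1,r\}h(r)\le2(r+\lambda_k)h(r)$. This proves the third bound.

For the second bound, fix $r$. The indices with $\lambda_k\ge r^2$ contribute at most $2h(r)\sum_k2^k\lambda_k^{-1/2}\le4h(r)/\ell$. Other indices exist only if $\log r>2$. They satisfy $2^k<2\log r/\ell$, and so contribute at most $4r\log r/\ell\le8h(r)/\ell$.

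Finally, replacing $W_k$ by $\beta^{-1/2}\alpha^{1/2}$ for all sufficiently large $k$ preserves the three bounds. ∎

We next remove the dependence on the channel input by randomization. For random operators $Y,Y'$ on $A'B$, defined on a finite probability space, write

$$\langle Y,Y'\rangle:=\mathbb E\operatorname{Tr}_B[YY'^\dagger],\qquad[Y]:=\langle Y,Y\rangle,\qquad\|Y\|_*:=\|[Y]\|^{1/2}.$$

The first two are operators on $A'$. For a random operator, $\|W\|$ denotes the largest value of its operator norm. We use the inequalities

$$\langle Y,Y'\rangle\langle Y,Y'\rangle^\dagger\le\|Y'\|_*^2[Y],\qquad[YW]\le\|W\|^2[Y].$$

Put $V:=J^{1/2}$, so that $[V]=1$. An *ensemble* consists of a random operator $Z$ on $A'$, a random state $\tau$ on $B$, and random operators $(W_k)_{k\ge0}$ on $A'B$. We require that for some $m\ge1$,

$$W_k=W_m\ \text{ for }k\ge m,\qquad VW_m=X:=Z\otimes\tau^{1/2}.$$

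For an ensemble and $\gamma>0$, put $E_k:=X-VW_k$ and

$$S:=[X],\quad\Delta_\gamma:=\mathbb E(\gamma Z-1)(\gamma Z-1)^\dagger,\quad\Sigma:=\sum_k2^k[E_k],\quad\Sigma':=\sum_k\frac{[V-XW_k^\dagger]}{2^k\lambda_k}.$$

**Lemma 10 (Approximation for channels).** *Let $T(\mathcal N)\le t$ with $t\in(0,\infty)$, and put $\gamma=e^{-t/2}$. For all $a_1,\dots,a_4\ge0$ and $\eta>0$, there is an ensemble with $\|W_k\|\le\lambda_k^{1/2}$ for all $k$ and*

$$a_1\Delta_\gamma+a_2\Sigma+a_3\Sigma'-a_4S\le a_1(1-e^{-t})+a_2\frac{12t}\ell+4a_3t-a_4+\eta.\tag{9}$$

*Proof.* Let $\rho$ be an invertible state on $A'$ and put $\phi:=\rho^{1/2}V$. Choose $\alpha=\sigma\otimes\tau$ with $D(\alpha\|\phi\phi^\dagger)\le t$. Lemma 9 and $Z:=\rho^{-1/2}\sigma^{1/2}$ define a deterministic ensemble. Since $D(\sigma\|\rho)\le t$, we have $\operatorname{Tr}[\rho Z]=\operatorname{Tr}[\rho^{1/2}\sigma^{1/2}]\ge\gamma$. Therefore

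$$\operatorname{Tr}[\rho S]=1,\quad\operatorname{Tr}[\rho\Delta_\gamma]\le1-e^{-t},\quad\operatorname{Tr}[\rho\Sigma]\le12t/\ell,\quad\operatorname{Tr}[\rho\Sigma']\le4t.$$

If $\rho$ is singular, let $P$ project onto its kernel, and use the ensemble for $\rho_\epsilon:=(1-\epsilon)\rho+\epsilon P/\operatorname{Tr}P$. The three upper bounds lose at most a factor $(1-\epsilon)^{-1}$. Moreover, $\operatorname{Tr}[\rho S]=(1-\operatorname{Tr}[\sigma P])/(1-\epsilon)$. This tends to $1$ as $\epsilon\downarrow0$, because (2) gives $\operatorname{Tr}[\sigma P]\log(1/\epsilon)\le t+\log2$.

The operators $H$ that occur on the left of (9) form a convex set, since ensembles can be mixed. The minimax theorem [14] gives $\inf_H\max_\rho\operatorname{Tr}[\rho H]=\max_\rho\inf_H\operatorname{Tr}[\rho H]$, which proves the claim. ∎

To combine the scales, define $\Theta_0:=1$, $\Theta_{m+1}:=0$ and

$$\Theta_k(z):=\frac{e^{-2^kz}}{1+2^kz}\quad(1\le k\le m),\qquad\varphi_k:=\Theta_k-\Theta_{k+1}\quad(0\le k\le m).$$

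Then $\sum_k\varphi_k=1$ and $\varphi_k(0)=\delta_{km}$. On the line $\operatorname{Re}z=\ell$,

$$|\varphi_0|\le2,\qquad|\varphi_k|\le2/\lambda_k\quad(k\ge1).\tag{10}$$

On the imaginary axis, $|\varphi_0(iy)|\le\min\{4|y|,2\}$ and $|\varphi_k(iy)|\le2\min\{|2^ky|,|2^ky|^{-1}\}$ for $1\le k<m$. With $w(u):=\min\{1,|u|^{3/2}\}$, the sum $\sum_{k<m}|\varphi_k(iy)|^2/w(2^ky)$ is therefore at most a universal constant $C_1$. By Cauchy–Schwarz, any random operators $Y_k$ satisfy

$$\Big[\sum_{k<m}\varphi_k(iy)Y_k\Big]\le C_1\sum_{k<m}w(2^ky)[Y_k].\tag{11}$$

### 3. Passing to $n$ uses

Fix an ensemble, and let $W(z)$ be a random admissible function on $0\le\operatorname{Re}z\le\ell$ with $VW(0)=X$. Let $K$ be an input for $n$ uses, and let $p(\omega^n)$ be the distribution of $n$ independent samples. Assuming $S>0$, define

$$N:=\operatorname{Tr}[KS^{\otimes n}K^\dagger],\quad\phi:=\bigoplus_{\omega^n}\sqrt{p(\omega^n)}\,KV^{\otimes n},\quad\mathbf W(z):=\frac1{\sqrt N}\bigoplus_{\omega^n}\bigotimes_iW_{\omega_i}(z),\tag{12}$$

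and put $\psi:=\phi\mathbf W(0)$. For any random operators $Y_i,Y_i'$, independence gives

$$\sum_{\omega^n}p(\omega^n)\operatorname{Tr}\Big[K\Big(\bigotimes_iY_{i,\omega_i}Y_{i,\omega_i}'^\dagger\Big)K^\dagger\Big]=\operatorname{Tr}\Big[K\Big(\bigotimes_i\langle Y_i,Y_i'\rangle\Big)K^\dagger\Big].\tag{13}$$

In particular, $\|\psi\|_2=\|\phi\|_2=1$.

Every block of $\psi\psi^\dagger$ is a product across $A'^n:B^n$, and every block of $\phi\phi^\dagger$ is proportional to $KJ^{\otimes n}K^\dagger$. Decomposing the relative entropy over the blocks shows that

$$T(A'^n:B^n)_{KJ^{\otimes n}K^\dagger}\le D(\psi\psi^\dagger\|\phi\phi^\dagger).\tag{14}$$

**Lemma 11 (Tensorization).** *Suppose that $S\ge s>0$ and that, for some scalars $\nu,\Lambda$ and all real $y$,*

$$[VW(iy)]\le S,\qquad\langle VW'(0),X\rangle\ge-\nu S,\tag{15}$$

*and $[XW(\ell+iy)^\dagger]\le\Lambda$. Then $T^\infty(\mathcal N)\le2\ell\nu+\log(\Lambda/s^2)$.*

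*Proof.* By (13) and $N\ge s^n$,

$$\|\phi\mathbf W(iy)\|_2\le1,\qquad\|\psi\mathbf W(\ell+iy)^\dagger\|_2^2\le(\Lambda/s^2)^n,\qquad\operatorname{Tr}[\psi^\dagger\phi\mathbf W'(0)]\ge-n\nu.$$

Apply Lemma 8 (a) to $z\mapsto\mathbf W(2\ell z)$ and use (14). ∎

### 4. Cancellation below one bit

**Lemma 12 (Cancellation).** *There is a universal constant $C_2\ge1$ with the following property. Suppose that an ensemble satisfies $\Delta_\gamma\le(1-\delta)/2$ for some $\gamma\in[2^{-1/2},1]$ and $\delta\in(0,1)$, and that $\nu:=C_2\|\Sigma\|/\delta^2\le1$.*

*Then $\frac1{16}\le S\le8$. Moreover, there are deterministic operators $g_k$ and $G(z)$ on $A'$, with $\|g_k\|\le\sqrt\nu$ and $\|G(z)-1\|\le\nu$, such that*

$$W(z):=\sum_{k=0}^m\varphi_k(z)W_k(1+g_k)G(z)$$

*is admissible, satisfies $VW(0)=X$ and (15), and obeys*

$$\|\langle VW(\ell+iy),X\rangle-S\|\le C\nu.\tag{16}$$

*Proof.* **Step 1: Invertibility.** Let $\Phi(g):=\langle Xg,X\rangle=\mathbb E[ZgZ^\dagger]$ and $\bar Z:=\gamma\,\mathbb EZ$. By assumption $\|\bar Z-1\|\le2^{-1/2}$, so $M:=\bar Z^{-1}$ exists and $\|M\|\le4$. With $q:=(1+\delta)/2$, we have

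$$\bar Z\bar Z^\dagger\le\gamma^2S\le\bar Z+\bar Z^\dagger-q.$$

This gives the bounds on $S$. It also gives $\gamma^2MSM^\dagger\le M+M^\dagger-qMM^\dagger\le1/q$.

The random operator $\gamma MZ-1$ has mean zero. Hence

$$\gamma^2M\Phi(g)M^\dagger=g+\Psi(g),\qquad\Psi(g):=\mathbb E(\gamma MZ-1)g(\gamma MZ-1)^\dagger.\tag{17}$$

The map $\Psi$ is completely positive, and $\Psi(1)\le1/q-1\le1-\delta$. Thus $\Phi$ is invertible, with $\Phi^{-1}(g)=\gamma^2\sum_{j\ge0}(-\Psi)^j(MgM^\dagger)$.

For a sequence of operators, put $\|(g_k)\|_{\rm row}:=\|\sum_k2^kg_kg_k^\dagger\|^{1/2}$. By the Kadison–Schwarz inequality, applying a completely positive map $\Psi$ termwise multiplies this norm by at most $\|\Psi(1)\|$. Therefore $\Phi^{-1}$ has norm at most $16/\delta$, both for the operator norm and for $\|\cdot\|_{\rm row}$.

**Step 2: First-order errors.** For large $C_2$, the affine map $g\mapsto\Phi^{-1}(\langle E_k(1+g),X\rangle)$ is a contraction of the unit ball into itself. Let $g_k$ be its fixed point, and note that $g_k=0$ for $k\ge m$. The corrected errors

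$$\tilde E_k:=X-VW_k(1+g_k)=E_k(1+g_k)-Xg_k$$

then satisfy $\langle\tilde E_k,X\rangle=0$. Step 1 and Cauchy–Schwarz give $\|(g_k)\|_{\rm row}^2\le C\|\Sigma\|/\delta^2$. Consequently,

$$\sum_k2^k[\tilde E_k]\le8\Sigma+2\Phi\Big(\sum_k2^kg_kg_k^\dagger\Big)\le C\|\Sigma\|/\delta^2.$$

Put $F(z):=\sum_{k<m}\varphi_k(z)\tilde E_k$ and $Y:=X-F$. Then $\langle Y,X\rangle=S$ and $[Y]=S+[F]$.

**Step 3: Second-order errors.** For $\operatorname{Re}z\ge0$, let $\chi(z):=z/(1+\sqrt z+z)$. Then $\chi(0)=0$ and $\chi'(0)=1$. From $1/\chi=1+z^{-1/2}+z^{-1}$ we obtain

$$|\chi|^2\le\operatorname{Re}\chi\le1,\qquad\operatorname{Re}\chi(iu)=\frac{1+(2|u|)^{-1/2}}{|1/\chi(iu)|^2}\ge\frac{w(u)}{13}.$$

Define

$$Q_k:=52C_1M[\tilde E_k]M^\dagger,\qquad G(z):=1-\sum_k\chi(2^kz)Q_k,\qquad R(z):=\sum_k\operatorname{Re}\chi(2^kz)\,Q_k.$$

For large $C_2$, we have $\sum_k2^kQ_k\le\nu\le1$ and $\|g_k\|\le\sqrt\nu$. Hence $0\le R\le1$ and $\|G-1\|\le\nu$. By Cauchy–Schwarz,

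$$(1-G)(1-G)^\dagger\le\Big\|\sum_kQ_k\Big\|\sum_k|\chi(2^kz)|^2Q_k\le R,$$

and therefore $GG^\dagger\le1-R$.

Now $VW=YG$. Since $\Phi(R)=[XR^{1/2}]\le2[YR^{1/2}]+2[F]$, we get

$$[YG]\le[Y]-[YR^{1/2}]\le S+2[F]-\tfrac12\Phi(R).$$

On the imaginary axis, (17) and (11) give $\Phi(R)\ge\bar ZR\bar Z^\dagger\ge4[F]$. This proves the first part of (15).

Because $\langle Y,X\rangle$ is constant and $Y(0)=X$,

$$\langle(YG)'(0),X\rangle=-\Phi\Big(\sum_k2^kQ_k\Big)\ge-\nu S.$$

This is the second part. Finally, (16) follows from $\langle YG,X\rangle-S=\langle Y(G-1),X\rangle$, since $\|Y(\ell+iy)\|_*\le C$ by (10). ∎

### 5. Proof of Theorem 4

We may assume $t>0$, since the case $t=0$ follows by taking a limit. Let $t_0>0$ be a sufficiently small universal constant.

**Case 1:** $t_0\le t<\log2$. Put $\delta:=e^{-t}-\frac12\ge\frac12(\log2-t)$ and $\ell:=24C_2/\delta^3$. Apply Lemma 10 with $(a_1,a_2,a_3,a_4)=(1,\frac{\delta\ell}{48t},0,0)$ and $\eta=\delta/4$. This gives

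$$\Delta_\gamma\le\frac{1-\delta}2,\qquad\Sigma\le\frac{24t}{\delta\ell}.$$

Thus Lemma 12 applies. By (10), $\|W(\ell+iy)\|\le Ce^{\ell/2}$, so Lemma 11 holds with $\Lambda=Ce^\ell$ and $s=1/16$. We obtain $T^\infty(\mathcal N)\le C\ell$, which is the claim because $t\ge t_0$.

**Case 2:** $t<t_0$. Take $\ell=4$, $(a_1,a_2,a_3,a_4)=(1,1,1,0)$ and $\eta=t$ in Lemma 10. Then $\Delta_\gamma,\Sigma,\Sigma'\le9t$, and hence $\Delta_1\le Ct$.

By Cauchy–Schwarz, $\Phi(g)=\mathbb E[ZgZ^\dagger]$ satisfies $\|\Phi(g)-g\|\le C\sqrt t\,\|g\|$. Therefore $H:=\Phi^{-1}(1)$ exists, is Hermitian, and satisfies $\|H-1\|\le C\sqrt t$. Replace $Z$ by $ZH^{1/2}$ and $W_k$ by $W_kH^{1/2}$. The new ensemble satisfies

$$S=1,\qquad\Delta_1,\Sigma\le Ct,\qquad\|W_k\|\le2\lambda_k^{1/2},\qquad\|V-XW_k^\dagger\|_*\le C\sqrt{2^k\lambda_kt}.$$

Apply Lemma 12 with $\gamma=1$ and $\delta=1/2$, so that $\nu\le Ct$. On the line $\operatorname{Re}z=\ell$, (10) gives

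$$\|XW^\dagger-V\|_*\le\sum_k|\varphi_k|\Big(\|XW_k^\dagger-V\|_*+\|(1+g_k)G-1\|\,\|W_k\|\Big)\le C\sqrt t.$$

By (16), $\langle XW^\dagger,V\rangle=\langle X,VW\rangle$ is within $Ct$ of the identity. Hence

$$[XW^\dagger]=[XW^\dagger-V]+\langle XW^\dagger,V\rangle+\langle V,XW^\dagger\rangle-1\le1+Ct.$$

Lemma 11 with $s=1$ now yields $T^\infty(\mathcal N)\le Ct$. ∎

### 6. Proof of Theorem 5

For $T(\mathcal N)\le1/2$, both claims follow from Theorem 4. So let $t:=T(\mathcal N)\in(\frac12,\infty)$. Apply Lemma 10 with $\ell=4$, $(a_1,a_2,a_3,a_4)=(0,\frac1{6t},0,1)$ and $\eta=\frac14$. This gives

$$S\ge\tfrac14,\qquad\Sigma\le6tS.$$

Lemma 11, applied to the constant function $W_m$, shows that $T^\infty(\mathcal N)<\infty$.

For the quadratic bound, take $W:=\sum_k\varphi_kW_k$ and write $VW=X-F$, where $F=\sum_{k<m}\varphi_kE_k$. We have $w(u)\le|u|$ and $\int w(u)u^{-2}du=6$. Thus (11) gives

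$$[F(iy)]\le6C_1t|y|\,S,\qquad\int[F(iy)]\frac{dy}{y^2}\le36C_1t\,S.\tag{18}$$

Fix $n$ and $K$, and use the notation of (12). By (10), $\|\mathbf W(4+iy)\|\le C^n$. Put $b:=C_3n\sqrt t$, where $C_3$ is a sufficiently large universal constant. The triangle inequality for $\|S^{-1/2}\,\cdot\,\|_*$ and the assumption $t>\frac12$ then give

$$[VW(iy)]\le\Big(1+\frac bn\sqrt{|y|/2}\Big)^2S,\qquad\|\mathbf W(4+iy)\|\le e^b.$$

Introduce the damping factor $d(z):=\exp(1-\sqrt{1+b^2z})$. For $\operatorname{Re}z\ge0$, it satisfies

$$|d(z)|\le\exp\big(1-b\sqrt{|z|/2}\big),\qquad|d(z)-1|\le b^2|z|.$$

Put $\xi(z):=d(z)\phi\mathbf W(z)$. By (13), $\|\xi(iy)\|_2\le e$. We also have $\|d(z)\mathbf W(z)\|\le e$ on the line $\operatorname{Re}z=4$.

For $|y|\le b^{-2}$, we have $[VW(iy)]\le(1+1/n)^2S$. Expanding $(VW)^{\otimes n}-X^{\otimes n}$ as a telescoping sum and using (13), we obtain in this range

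$$\|\xi(iy)-\psi\|_2^2\le Cb^4y^2+\frac{Cn}N\sum_{j=1}^n\operatorname{Tr}\Big[K\big(S^{\otimes(j-1)}\otimes[F(iy)]\otimes S^{\otimes(n-j)}\big)K^\dagger\Big].$$

For $|y|>b^{-2}$, we use $\|\xi(iy)-\psi\|_2\le e+1$. Together with (18), these estimates give

$$\int\|\xi(iy)-\psi\|_2^2\,\frac{dy}{y^2}\le Cb^2+Cn^2t\le Cn^2t.$$

Apply Lemma 8 (b) to $z\mapsto d(8z)\mathbf W(8z)$. The rescaling multiplies the integral by 8, so (14) yields $T(\mathcal N^{\otimes n})\le4e+Cn^2t\le Cn^2t$. ∎

## References

[1] L. Schmitt, F. Girardi and L. Burri, *Tumula information and doubly minimized Petz Rényi lautum information*, arXiv:2603.17005.

[2] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami, *Quantum umlaut information*, arXiv:2503.21479.

[3] K. Fang, O. Fawzi, R. Renner and D. Sutter, *Chain rule for the quantum relative entropy*, Phys. Rev. Lett. **124**, 100501 (2020).

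[4] Y. Xu and K. Fang, *Finite attainment and efficient computation of regularized quantum channel relative entropy*, arXiv:2611.02425.

[5] H.-C. Cheng and M. Berta, *Superadditivity for entanglement-assisted communication*, arXiv:2607.15151.

[6] Z. Ji, Y. Feng, R. Duan and M. Ying, *Identification and distance measures of measurement apparatus*, Phys. Rev. Lett. **96**, 200401 (2006).

[7] Z. Puchała, Ł. Pawela, A. Krawiec, R. Kukulski and M. Oszmaniec, *Multiple-shot and unambiguous discrimination of von Neumann measurements*, arXiv:1810.05122.

[8] A. Fujiwara and H. Imai, *A fibre bundle over manifolds of quantum channels and its application to quantum statistics*, J. Phys. A **41**, 255304 (2008).

[9] S. Zhou and L. Jiang, *Asymptotic theory of quantum channel estimation*, PRX Quantum **2**, 010343 (2021).

[10] J. Wang and Y. Yang, *Continuity of regularized channel Rényi divergences*, arXiv:2609.28635.

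[11] D. Sutter, M. Berta and M. Tomamichel, *Multivariate trace inequalities*, Commun. Math. Phys. **352**, 37 (2017).

[12] H. Kosaki, *Relative entropy of states: a variational expression*, J. Operator Theory **16**, 335 (1986).

[13] M. Nussbaum and A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Ann. Statist. **37**, 1040 (2009).

[14] M. Sion, *On general minimax theorems*, Pacific J. Math. **8**, 171 (1958).
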